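# The Price of Black-Box Access in A/B Testing of Similar Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test between similar policies can be analysed far more accurately than by difference-in-means, provided the propensities are known. We ask how much of this gain survives when the two systems can only be re-run on logged states. If the logged action is counted among the re-runs, plug-in estimators are exactly unbiased, for any number of re-runs and in any non-Markov environment. With equally many draws per policy and step, no other estimator has smaller local minimax risk. For $n$ users, $K$ actions, horizon $T$ and $m$ adaptively chosen re-runs per user, the minimax mean squared error is of order

$$\frac{\delta}{n}+\min\Big\{\varepsilon,\ \frac1n,\ \frac{KT^2}{nm}\Big\},$$

where $\delta$ bounds the divergence between the policies and $\varepsilon\le\delta$ bounds the squared error of a learned propensity model. For each pair of policies with positive propensities, we also find the exact leading constant in the cost of re-running, and a rule that attains it without knowing the policies.

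## 1 Introduction

Most online experiments compare a system with a small modification of itself. Sakhi, Gilotte and Rohde [1] turn this similarity into precision. They weight each reward by the relative difference between the probabilities that the two policies give to the observed actions. The estimator is unbiased, and its variance vanishes as the policies approach each other.

These probabilities are often unavailable. A system may chain randomized retrieval, posterior sampling and business rules, or sit behind an interface that returns only its decision. For this case, [1] learns the propensities and shrinks the estimator towards difference-in-means to limit the resulting bias. The test then loses its guarantee of unbiasedness.

A system that cannot report its probabilities can usually be called again on a logged input, without showing the output to anyone. We call this a *replay*. Can replays replace propensities, and how many are needed?

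**Contributions.** We show that the whole family of estimators in [1] can be computed from replays with no bias, and we bound the added variance (Propositions 1 and 2). Our main results are matching lower bounds. They hold for all estimators, including biased ones and ones that pool information across users.

- For uniform replays, our estimator is exactly locally minimax at every pool size (Proposition 3).
- For adaptive replays, an explicit function of the policies determines the local minimax risk within a factor of 10 at every budget above $2T$. It also gives the exact coefficient of $1/m$ (Proposition 4).
- We determine the finite-sample minimax rate when both replays and a learned model are available (Proposition 5).

**Related Work.** With known propensities, the surrogate-optimal estimator of [1] is a balance heuristic [2, 3]. Jeunen [4] proves variance dominance in the one-step case and optimizes the traffic split. Konishi et al. [5] compare the policies through an intermediate one, and Gupta and Maji [6] optimize the data-collection policy. These three works use known action probabilities. We keep the ordinary A/B protocol and study the cost of not having them.

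The devices in our construction have precedents. Discarding users on whom the two systems agree is triggered analysis [7]. Including the realized draw in a density estimate is familiar from pseudo-marginal and auxiliary-variable Monte Carlo [8, 9] and from stochastic multiple importance sampling [10]. The closest access model is that of Athey, Imbens and Ji [11]. They estimate causal effects from a single stochastic algorithm, and pool realized and counterfactual exposures to estimate its propensity. Costs quadratic in the number of likelihood factors are known for particular Monte Carlo algorithms; see the discussion in [12].

To our knowledge, the optimal trade-off between replays and accuracy in an A/B test has not been determined before. Our lower bounds combine the random parameters of Robins and Ritov [13] with the van Trees inequality [14].

## 2 Setting

A user generates a trajectory $\tau=(s_t,a_t,r_t)_{t\le T}$, with actions in a set of size $K\ge2$. In arm $z\in\{A,B\}$, the action $a_t$ is drawn from $\pi_z(\cdot\mid s_t)$. States and rewards may depend on the entire past, but they depend on the arm only through the actions. Write

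$$p_{t,z}=\pi_z(a_t\mid s_t),\qquad \pi_z(\tau)=\prod_{t\le T}p_{t,z}.$$

The trajectory law in arm $z$ is then $\pi_z(\tau)\,\nu_0(d\tau)$, for a measure $\nu_0$ common to both arms.

Rewards are nonnegative and scaled so that $\sum_t r_t\le1$. Set $Y=2\sum_t r_t-1\in[-1,1]$. There are $n$ independent users, $n/2$ in each arm. We identify $A$ with $+1$ and $B$ with $-1$. Expectations of single-user quantities refer to a user whose arm $Z$ is uniform. The improvement is

$$\mathcal I=V(\pi_A)-V(\pi_B)=\mathbb E[ZY],$$

where $V$ is the expected cumulative reward.

**A/B Testing.** The difference-in-means estimator is $\frac1n\sum_iZ_iY_i$, and its worst-case variance is $1/n$. Known propensities allow us to replace $Z$ by

$$W=\mathbb E[Z\mid\tau]=\frac{\pi_A(\tau)-\pi_B(\tau)}{\pi_A(\tau)+\pi_B(\tau)}.$$

This gives the centred, whole-trajectory form of the estimator in [1]. Its variance is at most $D/n$, where $D=\mathbb E[W^2]\in[0,1]$ is half the triangular discrimination between the two trajectory laws.

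**Replays.** A replay names an arm $z$ and a state $s$, and returns an independent draw from $\pi_z(\cdot\mid s)$. It reveals no reward. A *procedure with budget $m$* sees the complete logs, makes at most $nm$ replays, and outputs an estimate. It may randomize, query any state, and choose each replay using everything seen so far.

## 3 Motivating Example

Take $T=1$, $\pi_A=(\frac34,\frac14,0)$, $\pi_B=(\frac12,\frac14,\frac14)$ and $Y\equiv1$, so that $\mathcal I=0$. Replay each policy once, estimate the propensities of the logged action by their observed frequencies, and insert them into $W$, with $0/0=0$.

**Bias.** Given the logged action $a$, this weight has mean $\pi_A(a)-\pi_B(a)$. The estimator therefore converges to

$$\tfrac12\sum_a\big(\pi_A(a)^2-\pi_B(a)^2\big)=\tfrac18 .$$

It reports an improvement although all actions have the same reward.

Now let the logged action itself serve as the draw from the deployed policy. The weight becomes $Z$ if the other policy's replay disagrees with it, and $0$ otherwise. For any mean outcomes $y(a)$, the estimator has expectation

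$$\tfrac12\sum_a\big[\pi_A(a)(1-\pi_B(a))-\pi_B(a)(1-\pi_A(a))\big]y(a)=\mathcal I.$$

**Variance.** This is triggered analysis, and it gains little for stochastic policies. Two identical uniform policies agree along a whole trajectory with probability only $K^{-T}$. We need to compare their distributions rather than single draws, while keeping the cancellation above.

## 4 Replay-Augmented A/B Testing

### 4.1 Construction of the estimator

For each user, step $t$ and arm $z$, form a *pool* of $k_{t,z}\ge1$ actions at the state $s_t$:

- For the user's own arm, the pool contains the logged action and $k_{t,z}-1$ replays.
- For the other arm, it contains $k_{t,z}$ replays.

The sizes are chosen before these replays are drawn. They may be random, provided their conditional law given $\tau$ is the same in both arms.

Let $N_{t,z}$ count the occurrences of $a_t$ in the pool, and define

$$\hat\pi_z(\tau)=\prod_t\frac{N_{t,z}}{k_{t,z}},\qquad \hat W=\frac{\hat\pi_A(\tau)-\hat\pi_B(\tau)}{\hat\pi_A(\tau)+\hat\pi_B(\tau)},\qquad \hat{\mathcal I}=\frac1n\sum_i\hat W_iY_i .$$

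The denominator is positive because the user's own pools contain the logged actions.

*Uniform pooling* takes every size equal to $k$ and costs $T(2k-1)$ replays per user. In that case we write $D_k=\mathbb E[\hat W^2]$.

### 4.2 Properties of the estimator

**Unbiasedness.** The ratio $\hat\pi_A/\hat\pi_B$ only approximates the likelihood ratio of the trajectory. It is, however, the exact likelihood ratio of the trajectory together with the counts.

**Proposition 1 (Exact plug-in weights).** *For all policies and environments, $\mathbb E[Z\mid\tau,k,N]=\hat W$. Consequently $\hat{\mathcal I}$ is unbiased and $n\operatorname{var}(\hat{\mathcal I})\le\mathbb E[\hat W^2]\le1$.*

*Proof.* Define a measure $Q$ by taking $\tau$ from $\nu_0$, the sizes from their conditional law, and independent counts $N_{t,z}\sim\mathrm{Bin}(k_{t,z},p_{t,z})$. In arm $z$, the own-arm counts are instead $1+\mathrm{Bin}(k_{t,z}-1,p_{t,z})$. Apply at each step the identity

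$$p\cdot\binom{k-1}{j-1}p^{j-1}(1-p)^{k-j}=\frac jk\cdot\binom kjp^j(1-p)^{k-j}.$$

It shows that

$$\text{the law of }(\tau,k,N)\text{ in arm }z\text{ is }\hat\pi_z(\tau)\,dQ. \tag{1}$$

Bayes' rule gives the first claim. Since $Y$ is a function of $\tau$, we get $\mathbb E[\hat WY]=\mathbb E[ZY]$. The variance bound follows from independence and $|Y|\le1$. ∎

**Remark.** Under uniform pooling, (1) also holds for every prefix $\tau_t$. Let $w_t=\hat\pi_A(\tau_t)/\hat\pi_B(\tau_t)$, and let $f$ be bounded with $f(0)=-1$. The family in [1] weights $r_t$ by $f(w_t)$ in arm $B$ and by $1-(1+f(w_t))/w_t$ in arm $A$, and then adds the two arm averages. By (1), the total coefficient of $r_t$ under $Q$ is $\hat\pi_A(\tau_t)-\hat\pi_B(\tau_t)$, including when either term vanishes. Every member of that family is therefore unbiased with pooled counts, for any traffic split.

**Added variance.** Put $\ell_{t,z}=\sqrt{(1-p_{t,z})/p_{t,z}}$.

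**Proposition 2 (Cost of pooling).** *For any choice of sizes allowed in Section 4.1,*

$$\mathbb E[\hat W^2\mid\tau,k]\le W^2+\mathbb E\Big[\sum_t\frac{\ell_{t,Z}^2}{k_{t,Z}}\,\Big|\,\tau,k\Big]. \tag{2}$$

*In particular, $D\le D_k\le D+T(K-1)/k$.*

*Proof.* If $\pi_A(\tau)\pi_B(\tau)=0$, then $W^2=1$ and (2) is immediate. Otherwise put $q=\mathbb P(Z=A\mid\tau)$ and $U_z=\hat\pi_z(\tau)/\pi_z(\tau)$. Let $F(x,y)=4xy/(x+y)$, with $F(0,0)=0$. By (1),

$$1-W^2=F(q,1-q),\qquad \mathbb E[1-\hat W^2\mid\tau,k]=\mathbb E_{\rm Bin}F\big(qU_A,(1-q)U_B\big),$$

where $\mathbb E_{\rm Bin}$ uses the independent binomial counts of $Q$. Under this law, $U_z$ is a product of independent factors with mean $1$ and variances $\ell_{t,z}^2/k_{t,z}$.

Let $X\ge0$ have mean $1$ and variance $u$. For $x,y>0$, Jensen's inequality under the law tilted by $X$ gives

$$\mathbb EF(xX,y)=4xy\,\mathbb E\frac{X}{xX+y}\ge\frac{4xy}{x(1+u)+y}\ge F(x,y)-xu.$$

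The resulting bound is trivial when $xy=0$, and it holds symmetrically in the second argument. Insert the $2T$ factors one at a time. The two arguments always have means $q$ and $1-q$, so summing the losses gives (2).

Finally, $\mathbb E[\ell_{t,Z}^2\mid Z,s_t]\le K-1$. The inequality $D\le D_k$ follows from $W=\mathbb E[\hat W\mid\tau]$. ∎

**Baselines and Decision Making.** Since $\mathbb E\hat W=0$, replacing $Y$ by $Y-c$ preserves unbiasedness. With $c=\mathbb EY$, the variance is at most $(\mathbb E[(Y-c)^2]-\mathcal I^2)/n$, which is the variance of difference-in-means. With $c=-1$, users with no reward contribute zero and need no replays. The contributions are bounded and independent, so the usual two-sample confidence intervals apply.

### 4.3 Optimal Improvement Estimator

Could another estimator make better use of the same replays? We test this against an analyst who already knows the propensities to arbitrarily high accuracy.

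**Definition (Local minimax variance).** A *template* consists of finite-state dynamics, in which $s_t$ records the preceding states and actions, and two policies with positive propensities. Its neighbourhood $\mathcal N_\eta$ contains every instance obtained as follows:

1. Each user's states carry an observed tag, uniform on a finite set of any size.
2. The policies may depend on the tag, but every propensity is within a factor $1\pm\eta$ of its template value.
3. The dynamics are unchanged, and the rewards are arbitrary subject to the scaling of Section 2.

For procedures that know the template and have budget $m$, define

$$v(m)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ n\,\inf_{\text{procedures}}\ \sup_{\mathcal N_\eta}\ \mathrm{MSE}.$$

Define $v_k^{\rm unif}$ in the same way, with the replays fixed to those of uniform pooling and the estimator unrestricted.

The tag represents user features that rarely recur. Recording the history in the state allows rewards to depend on the whole trajectory. In this subsection, all expectations are computed at the template.

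**Proposition 3 (Exact optimality under uniform pooling).** *For every template and every $k\ge1$,*

$$v_k^{\rm unif}=D_k .$$

The proof is in Appendix A.2. It constructs a reward perturbation whose conditional mean, given the trajectory, arm and replays, is exactly proportional to $\hat W$.

We next let the analyst decide where to replay. Define

$$L=\frac12\sum_{t,z}\sqrt{\frac{1-p_{t,z}}{p_{t,z}}},\qquad \Omega=1-W^2,\qquad \Gamma=\mathbb E[\Omega L].$$

For $m>0$, let $x_m>0$ solve $\mathbb E[L(1/x_m-L)_+]=m$. The solution exists and is unique, because the left side is continuous and decreases strictly from $\infty$ until it reaches $0$. Set

$$\mathcal E(m)=\mathbb E\min(1,x_mL).$$

If $L$ is constant, then $\mathcal E(m)=L^2/(L^2+m)$.

**Proposition 4 (Optimal adaptive replays).** *For every template:*

*(a) $v(0)=1$, and for every $m\ge0$,*

$$v(m)\ge D+\frac{\Gamma^2}{m+\mathbb E[\Omega L^2]}.$$

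*(b) For every $m>2T$,*

$$\max\{D,\mathcal E(m)\}\le v(m)\le D+9\,\mathcal E(m).$$

*(c) As $m\to\infty$,*

$$v(m)=D+\frac{\Gamma^2}{m}+o(1/m).$$

*The expansion in (c) is attained by the pool sizes $k_{t,z}=\lceil\lambda\Omega\ell_{t,z}/2\rceil$, whose mean cost is $(1+o(1))\lambda\Gamma$ as $\lambda\to\infty$. This remains true when the sizes are estimated from pilot replays, without using the template.*

The proof is in Appendix A.3. The sizes in (c) form a Neyman allocation. They spend replays on unlikely actions, along trajectories that could have come from either arm.

The equality $v(0)=1$ shows why replays matter. Without them, a propensity model with any fixed error tolerance, however small, gives no asymptotic worst-case gain over difference-in-means.

### 4.4 In Practice: Replays and Learned Propensities

At a finite sample size, an accurate model can still help. Suppose the analyst receives model policies $\tilde\pi_A,\tilde\pi_B$, fixed before the experiment. Let $\tilde W$ be their weight, with $0/0=0$.

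For $0\le\varepsilon\le\delta\le1$, consider all environments on an infinite state space, all policies and all models such that

$$D\le\delta,\qquad \mathbb E[(\tilde W-W)^2]\le\varepsilon .$$

The case $\varepsilon=\delta$ includes having no useful model, since $\tilde W=0$ has error $D$. Let $\mathcal R$ be the minimax mean squared error over this class, among procedures with budget $m$.

**Proposition 5 (Minimax rate).** *For every even $n\ge2$ and all $K\ge2$, $T\ge1$ and $m\ge0$,*

$$\frac{R^\star}{4000}\le\mathcal R\le4R^\star,\qquad R^\star=\frac\delta n+\min\Big\{\varepsilon,\ \frac1n,\ \frac{KT^2}{nm}\Big\}.$$

*Proof.* The estimator $\frac1n\sum_i\tilde W_iY_i$ has squared bias at most $\varepsilon$ and variance at most $4\delta/n$. Difference-in-means has risk at most $1/n$.

If $m\ge T$, uniform pooling with $k=\lfloor(m/T+1)/2\rfloor\ge m/(3T)$ respects the budget. By Propositions 1 and 2, its risk is at most $(\delta+3KT^2/m)/n$. If $m<T$, the last term of the minimum exceeds $1/n$. The best of these three estimators gives the upper bound.

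The lower bound is proved in Appendix A.4. ∎

Thus no combination of a model with replays improves on the better of the two by more than a constant factor in the worst case. When $\varepsilon\ge1/n$ and $\delta$ is small, recovering the known-propensity rate $\delta/n$ takes on the order of $KT^2/\delta$ replays per user.

For a particular pair of policies, a model can also be used to choose the pool sizes. By Proposition 1, its errors then affect only the variance.

### 4.5 Cases of marginal improvement

**Long horizons and diffuse policies.** For two uniform policies, $\Omega=1$ and $L^2=T^2(K-1)$. Proposition 4(a) gives

$$v(m)\ge\frac{T^2(K-1)}{m+T^2(K-1)}. \tag{3}$$

Near this template, even halving the worst-case variance takes at least $T^2(K-1)$ replays per user.

**Scope.** The lower bounds are worst-case over rewards and use states that do not recur. Recurring states, a correct parametric policy model, or control of the systems' random seeds can reduce the cost. The upper bounds require each replay to reproduce the policy's action distribution at the time of logging.

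## 5 Numerical Illustration

The following values come from closed forms rather than simulation.

**(1) Uniform pooling against the best procedure.** Let $T=1$ and $\pi_A=\pi_B=\pi$, with a single template state. Let $C_z(a)$ count action $a$ among $k$ independent draws from $\pi_z$. By (1),

$$D_k=\frac1{2k}\,\mathbb E\sum_a\frac{(C_A(a)-C_B(a))^2}{C_A(a)+C_B(a)}.$$

Given $C_A(a)+C_B(a)=j$, the count $C_A(a)$ is hypergeometric, and the numerator has mean $j(2k-j)/(2k-1)$. This classical computation gives

$$D_k=\frac{\sum_a\big[1-(1-\pi(a))^{2k}\big]-1}{2k-1}.$$

For ten equally likely actions, where difference-in-means has worst-case value $1$:

| Replays per user $m=2k-1$ | 1 | 9 | 39 | 99 | 999 |
|---|---|---|---|---|---|
| Uniform pooling, $D_k$ | 0.900 | 0.613 | 0.227 | 0.0909 | 0.00901 |
| Lower bound (3), all procedures | 0.900 | 0.500 | 0.188 | 0.0833 | 0.00893 |

**(2) The value of adaptivity.** Let one action have probability $0.99$ and one hundred others have probability $10^{-4}$ each. Uniform pooling gives $D_k\sim100/m$, whereas $\Gamma^2\approx1.21$. At large budgets, the adaptive rule reaches the same accuracy with about 83 times fewer replays.

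## 6 Conclusion

The similarity of two systems can be exploited without opening either of them and without giving up unbiasedness. Counting the logged action among the replays gives an estimator that is exactly locally minimax under uniform pooling. With well-chosen pool sizes, it also attains the optimal leading cost $\Gamma^2/m$ among all adaptive procedures.

At a fixed adaptive budget, we have determined $v(m)$ only within a constant factor. Its exact value remains open, as does the effect of choosing the deployed actions jointly with the replays.

## A Proofs of Optimality

### A.1 Reduction to a single user

Fix finite-state dynamics whose states record the history. In this appendix, $\tau$ denotes the state-action path. A *table* $\xi$ has one action distribution $\xi_{z,s}$, called a row, for each arm and state. Choose a prior $\Pi$ on tables and a function $h(\xi,\tau)$ with $|h|\le H$, where $H>0$.

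In the *single-user experiment*, we draw $\xi\sim\Pi$, a uniform arm $Z$, and a path $\tau$. A rule sees $(Z,\tau)$ and makes a bounded number of replays from $\xi$, possibly adaptively and at random. Let $g$ be the final posterior mean of $h$. Define

$$G=\mathbb E[Zh],\qquad \Phi(b)=\sup\{\mathbb E[g^2]:\text{the mean number of replays is at most }b\}.$$

A *tagged instance* has tables $\xi_1,\dots,\xi_M$ and a parameter $\theta$ with $|\theta|H\le1$. Each user has a uniform tag $x$ and is served by the table $\xi_x$. The only reward is a terminal binary one, with $\mathbb E[Y\mid x,\tau]=\theta h(\xi_x,\tau)$.

**Lemma 6.** *Suppose a class contains all tagged instances whose tables lie in a set $\Xi$, with the same side information for each. For all $\alpha\in(0,1)$ and $M\ge n$, every procedure with budget $m$ has worst-case MSE at least*

$$\frac{G^2}{n\frac{1+\alpha}{(1-\alpha)^2}\,\Phi\big(\frac m{1-\alpha}\big)+\frac{10H^2}{\alpha^2}}-4\Big(\frac{n^2}M+\frac1{\sqrt M}+M\,\Pi(\Xi^c)\Big). \tag{4}$$

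*If the replays are those of uniform pooling, $\Phi$ can be replaced by $\mathbb E[g^2]$ for that design. If $\Pi(\Xi)=1$, the subtracted term can be dropped.*

*Proof.* Draw the $M$ tables independently from $\Pi$. Draw $\theta$ from the squared-cosine density on $[-\alpha/H,\alpha/H]$, whose Fisher information is less than $10H^2/\alpha^2$. We may clip the estimate to $[-1,1]$, so all squared errors are at most $4$.

*Step 1: independent tables.* The improvement is

$$\mathcal I=\frac\theta M\sum_x\mathbb E[Zh\mid\xi=\xi_x],$$

so $\mathbb E|\mathcal I-\theta G|\le M^{-1/2}$. Replacing the target by $\theta G$ changes the Bayes risk by at most $4M^{-1/2}$.

Some table lies outside $\Xi$ with probability at most $M\Pi(\Xi^c)$. Two users share a tag with probability at most $n^2/M$. Up to the subtracted term in (4), it therefore suffices to bound the Bayes risk for $\theta G$ given that the tags are distinct.

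The users' tables are then independent, and we index them by user. The tags, the procedure's random choices and the answers to replays at unused tags are auxiliary randomness, independent of $\theta$ and of these tables. Given this randomness, the transcript takes finitely many values. Their probabilities are polynomials in $\theta$, with common support.

Let $J(\theta)$ be the Fisher information of the transcript. The van Trees inequality [14] says that the Bayes risk for $\theta G$ is at least $G^2$ divided by the sum of $\mathbb EJ(\theta)$ and the information of the prior. It remains to bound $J(\theta)$.

*Step 2: information adds over users.* At every stage, the likelihood of the users' tables factorizes, because each query is chosen from what has already been observed. Let $g_i$ be the posterior mean of $h_i=h(\xi_i,\tau_i)$ computed without the likelihood factor $1+\theta Y_ih_i$. The score is $\sum_iS_i$, where

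$$S_i=\mathbb E_\theta\Big[\frac{Y_ih_i}{1+\theta Y_ih_i}\,\Big|\,\text{transcript}\Big]=\frac{Y_ig_i}{1+\theta Y_ig_i}.$$

Each $S_i$ is a bounded martingale as the replays arrive. The initial values are independent and centred, and each replay changes at most one of them. The $S_i$ are therefore orthogonal, and

$$J(\theta)=\sum_i\mathbb E_\theta S_i^2\le(1-\alpha)^{-2}\sum_i\mathbb E_\theta g_i^2 .$$

*Step 3: comparison with a single user.* Let $\mathbb P^{(i)}$ be the law under which $Y_i$ is a fair sign and all other users keep the parameter $\theta$. Then

$$\frac{d\mathbb P_\theta}{d\mathbb P^{(i)}}=1+\theta Y_ih_i\in[1-\alpha,1+\alpha].$$

Build a single-user rule as follows. Place the user at a uniformly chosen position $i$ in arm $Z$, draw a fair sign $Y_i$, simulate all other users, and run the procedure.

By the density bound, this rule makes at most $m/(1-\alpha)$ replays on average. Its posterior mean is $g_i$. Hence

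$$\sum_i\mathbb E_\theta g_i^2\le(1+\alpha)\sum_i\mathbb E^{(i)}g_i^2\le n(1+\alpha)\,\Phi\Big(\frac m{1-\alpha}\Big).$$

This proves (4). Under uniform pooling, the single-user rule is itself uniform pooling. If $\Pi(\Xi)=1$, let $M\to\infty$. ∎

### A.2 Proof of Proposition 3

Let $\Xi_\eta$ be the set of tables within a factor $1\pm\eta$ of the template. The quantity $D_k(\xi)$ is a polynomial in $\xi$. By Proposition 1, the risk of $\hat{\mathcal I}$ on $\mathcal N_\eta$ is at most $\sup_{\Xi_\eta}D_k(\xi)/n$. Thus $v_k^{\rm unif}\le D_k$.

For the converse, let $\Pi$ be uniform on $\Xi_\eta$. Fix $\tau$, and let $C_{t,z}(a)$ count action $a$ in pool $(t,z)$, including the logged action. In either arm, the likelihood of $\xi$ is proportional to

$$\xi^C=\prod_{t,z,a}\xi_{z,s_t}(a)^{C_{t,z}(a)}.$$

These monomials are linearly independent on $\Xi_\eta$. Indeed, the $2T$ rows involved are distinct, and any linear combination is homogeneous of degree $k$ in each row. If it vanishes on $\Xi_\eta$, rescaling the rows shows that it vanishes on a Euclidean open set. It is then the zero polynomial.

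Their Gram matrix in $L^2(\Pi)$ is consequently invertible. So there is a polynomial $h(\cdot,\tau)$ satisfying

$$\int h(\xi,\tau)\,\xi^C\,d\Pi=\hat W(\tau,C)\int\xi^C\,d\Pi\qquad\text{for every }C,$$

where we set $\hat W=0$ for counts that cannot occur with $\tau$. There are finitely many paths, so $h$ has a bound $H$ independent of $n$.

By construction, $g=\hat W$. Applying Proposition 1 conditionally on $\xi$ gives

$$G=\mathbb E[Zg]=\mathbb E[\hat W^2]=\mathbb E[g^2]=\int D_k(\xi)\,d\Pi .$$

Apply Lemma 6 and let $n\to\infty$, then $\alpha\to0$, then $\eta\to0$. This yields $v_k^{\rm unif}\ge D_k$. ∎

### A.3 Proof of Proposition 4

**Lower bounds.** Let $\psi(u)=1-(1-u)_+^2$. We first prove that, for every $x>0$,

$$v(m)\ge D+\mathbb E[\Omega\,\psi(xL)]-x^2m. \tag{5}$$

Give the rows independent priors $\xi_{z,s}\sim\mathrm{Dirichlet}(c\,\pi_z(\cdot\mid s))$, with $c\ge1$. A path uses each row at most once, so $(Z,\tau)$ has exactly its template law. The symbols $p,\ell,L,W,\Omega$ keep their template values. Constants in $O(\cdot)$ may depend on the template, on $x$ and on the number $\kappa$ below, but not on $c$ or on the replay rule.

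A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy at most $1/(4(a+b+1))$ [15]. Every entry of the table therefore satisfies

$$\mathbb P\big(|\xi_{z,s}(a)-\pi_z(a\mid s)|>u\big)\le2e^{-2cu^2}. \tag{6}$$

Put $\gamma=\min(1,xL)$ and $\beta=\gamma/L\le x$. Define

$$h=W+\gamma(1-W)-\beta\sum_t\ell_{t,A}+\beta(c+1)\sum_{t,z}z\,\frac{\xi_{z,s_t}(a_t)-p_{t,z}}{\sqrt{p_{t,z}(1-p_{t,z})}}.$$

Then $H=O(c)$.

Given $(Z,\tau)$, the posterior mean of $\xi_{z,s_t}(a_t)-p_{t,z}$ is $(1-p_{t,z})/(c+1)$ if $z=Z$, and $0$ otherwise. Since $\beta\sum_{t,z}\ell_{t,z}=2\gamma$, the posterior mean of $h$ before any replay is

$$g_0=W+\gamma(Z-W).$$

Using $\mathbb E[Z\mid\tau]=W$, we obtain

$$G=D+\mathbb E[\gamma\Omega],\qquad \mathbb E[g_0^2]=D+\mathbb E[\gamma^2\Omega]. \tag{7}$$

Replays at states off the path leave the posterior mean of $h$ unchanged. Consider a replay of the row $(z,s_t)$ after $j$ draws from it have been observed. Write $p=p_{t,z}$, and let $\mu$ be the current posterior mean of $\xi_{z,s_t}(a_t)$. The replay changes the posterior mean of $h$ by a martingale increment with conditional variance

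$$\beta^2\,\frac{(c+1)^2}{(c+j+1)^2}\,\frac{\mu(1-\mu)}{p(1-p)}. \tag{8}$$

Fix $\kappa>0$. If $|\mu-p|\le\kappa p(1-p)$, then (8) is at most $(1+\kappa)x^2$.

By (6), each entry has fourth central moment $O(c^{-2})$. Doob's inequality and a union bound show that, with probability $1-O(c^{-2})$, the posterior mean of every entry stays in its corresponding interval at all times. On the remaining event, the sum of (8) over all replays is $O(c)$, because

$$\sum_{j\ge0}\frac{(c+1)^2}{(c+j+1)^2}\le c+2.$$

Summing the martingale variances gives

$$\Phi(b)\le\mathbb E[g_0^2]+(1+\kappa)x^2b+O(1/c).$$

Apply Lemma 6 with $\Xi=\Xi_\eta$, $c=n^{1/4}$ and $M=n^4$. Then $H^2=o(n)$, and (6) makes the subtracted term $o(1/n)$. Letting $n\to\infty$ and then $\alpha,\kappa\to0$ gives

$$v(m)\ge\frac{G^2}{\mathbb E[g_0^2]+x^2m}\ge2G-\mathbb E[g_0^2]-x^2m.$$

By (7) and $2\gamma-\gamma^2=\psi(xL)$, this is (5).

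For (a), use $\psi(u)\ge2u-u^2$ and take $x=\Gamma/(m+\mathbb E[\Omega L^2])$. This also proves the lower bound in (c). When $m=0$, letting $x\to\infty$ in (5) gives $v(0)\ge1$, and difference-in-means attains this value.

For (b), note that $W^2+\Omega\psi\ge\psi$ and that

$$\psi(xL)-x^2L(1/x-L)_+=\min(1,xL).$$

Taking $x=x_m$ in (5) gives $v(m)\ge\mathcal E(m)$. Part (a) gives $v(m)\ge D$.

**Upper bounds.** Suppose a pooling rule has bounded cost per user, and mean cost below $m$ at the template. We claim that $v(m)\le\mathbb E[\hat W^2]$.

Both the mean cost and $\mathbb E[\hat W^2]$ are continuous in the table. For small $\eta$, Hoeffding's inequality shows that the total cost exceeds $nm$ with probability exponentially small in $n$, uniformly over $\mathcal N_\eta$. Stopping at the cap and returning $0$ on this event adds $o(1/n)$ to the risk. Proposition 1 now proves the claim.

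For (b), take

$$b=\tfrac12L(1/x_m-L)_+,\qquad k_{t,z}=1+\Big\lfloor\frac{b\,\ell_{t,z}}{2L}\Big\rfloor .$$

The mean cost is at most $T+m/2<m$. Put $u=x_mL$. If $u<1$, then (2) bounds $\mathbb E[\hat W^2\mid\tau]-W^2$ by

$$\min\Big(1,\frac{4L^2}b\Big)=\min\Big(1,\frac{8u}{1-u}\Big)\le9u.$$

If $u\ge1$, the same difference is at most $1$. Averaging gives $v(m)\le D+9\mathcal E(m)$.

For (c), start from $\mathbb E[\hat W^2]=D+\mathbb E[(\hat W-W)^2]$. Given $(Z,\tau,k)$, the frequencies $N_{t,z}/k_{t,z}$ are independent. Each has bias $O(1/k)$, variance $p(1-p)/k+O(k^{-2})$ and fourth moment $O(k^{-2})$ about $p$.

As a function of these frequencies, $\hat W$ is bounded. It is smooth near $p$, with partial derivatives $z\Omega/(2p_{t,z})$ there. Its first-order Taylor remainder is thus bounded everywhere by a constant times the squared distance from $p$. It follows that

$$\mathbb E[(\hat W-W)^2\mid\tau,k]=\frac{\Omega^2}4\sum_{t,z}\frac{\ell_{t,z}^2}{k_{t,z}}+O(k_{\min}^{-3/2}). \tag{9}$$

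With $k_{t,z}=\lceil\lambda\Omega\ell_{t,z}/2\rceil$, the mean cost is at most $\lambda\Gamma+T$, and (9) averages to $\Gamma/\lambda+O(\lambda^{-3/2})$. Taking $\lambda=(m-T-1)/\Gamma$ proves (c).

To avoid using the template, first draw $j=\lceil\sqrt\lambda\rceil$ pilot replays for each $(t,z)$. Estimate $p_{t,z}$ by $(\text{hits}+1)/(j+2)$, compute the sizes from these estimates, and discard the pilot. Its law given $\tau$ is the same in both arms, so Proposition 1 applies.

For any fixed $\kappa>0$, all sizes are within a factor $1\pm\kappa$ of their targets, except with probability exponentially small in $\sqrt\lambda$. On the exceptional event, the cost is polynomial in $\lambda$ and $|\hat W|\le1$. The pilot itself costs $o(\lambda)$. The mean cost is therefore $(1+o(1))\lambda\Gamma$, and by (9), $\mathbb E[\hat W^2]-D=(1+o(1))\Gamma/\lambda$. ∎

### A.4 Lower bound in Proposition 5

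Use $K'=2\lfloor K/2\rfloor\ge2K/3$ actions, written $(j,\sigma)$ with $j\le K'/2$ and $\sigma=\pm1$. The state records the past actions. Suppose first that $\varepsilon>0$, and set $\rho=\sqrt{\varepsilon/T}$ and $\phi=T^{-1/2}$.

Draw independent uniform signs $\zeta_{t,j}$. At step $t$, let

$$\pi_A(j,\sigma)=\frac{1+\rho\sigma\zeta_{t,j}}{K'},\qquad \pi_B(j,\sigma)=\frac1{K'} .$$

Take both model policies equal to $\pi_B$, so that $\tilde W=0$. Since $D$ is at most half the $\chi^2$-divergence between the trajectory laws,

$$D\le\tfrac12\big((1+\rho^2)^T-1\big)\le\tfrac12(e^\varepsilon-1)\le\varepsilon .$$

All the resulting tagged instances therefore belong to the class.

**The signal.** For the logged actions $(j_t,\sigma_t)$, put

$$X_t=\sigma_t\zeta_{t,j_t},\qquad h=\sin\Big(\phi\sum_tX_t\Big).$$

The $X_t$ are independent signs, with mean $\rho$ in arm $A$ and mean $0$ in arm $B$. Hence

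$$G=\tfrac12\operatorname{Im}(\cos\phi+i\rho\sin\phi)^T .$$

The complex power has modulus at least $\cos^T\phi\ge1/2$. Its argument is $T\arctan(\rho\tan\phi)$. By concavity of $\arctan$, the argument is at least $T\rho\phi=\sqrt\varepsilon$. It is at most $T\rho\tan\phi\le\tan1$, which is less than a right angle. Thus $G\ge\frac14\sin\sqrt\varepsilon\ge\sqrt\varepsilon/5$.

**The information in a replay.** At every stage, the $X_t$ are independent under the posterior. If their posterior means are $\mu_t$, then

$$g=\operatorname{Im}\prod_t(\cos\phi+i\mu_t\sin\phi).$$

Initially $\mu_t=\rho$ in arm $A$ and $\mu_t=0$ in arm $B$, so $\mathbb E[g_0^2]=2G^2$. The function $g$ is affine in each $\mu_t$, with slope at most $\phi$ in absolute value.

A replay changes $\mu_t$ only if it queries $\pi_A$ at step $t$ and returns the index $j_t$. Such a query returns $j_t$ with probability $2/K'$, whatever the signs are. It then reveals a sign $S$ with $\mathbb E[S\mid X_t]=\rho X_t$. Because $S$ is binary, the update of $\mu_t$ has conditional variance

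$$\frac{\operatorname{cov}(X_t,S)^2}{\operatorname{var}(S)}=\frac{\rho^2(1-\mu_t^2)^2}{1-\rho^2\mu_t^2}\le\rho^2,$$

where the ratio is read as $0$ if $S$ is deterministic. Each replay thus changes $g$ by an increment with conditional variance at most $2\rho^2\phi^2/K'$. Consequently,

$$\Phi(b)\le2G^2+\frac{3\varepsilon b}{KT^2}.$$

Lemma 6, with $H=1$ and $\alpha=1/2$, gives

$$\mathcal R\ge\Big(12n+\frac{900\,nm}{KT^2}+\frac{1000}\varepsilon\Big)^{-1}\ge\frac1{2000}\min\Big\{\varepsilon,\frac1n,\frac{KT^2}{nm}\Big\}. \tag{10}$$

The final bound in (10) is trivial when $\varepsilon=0$.

**The known-propensity term.** Repeat the construction with $\delta$ in place of $\varepsilon$, all signs $\zeta_{t,j}$ equal to $+1$, and an exact model. Again $G^2\ge\delta/25$. Using only $\Phi\le1$, Lemma 6 gives

$$\mathcal R\ge\frac{\delta/25}{6n+40}\ge\frac\delta{650\,n}. \tag{11}$$

Averaging (10) and (11) proves $\mathcal R\ge R^\star/4000$. ∎
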